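# Sharp Block-Length Laws for Online Rotations in KV-Cache Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

An online rotation is fitted to a block of $n$ cache vectors in $\mathbb R^d$ and stored next to their quantization codes. We determine what such a rotation can guarantee on arbitrary blocks, including blocks with no temporal redundancy. The rotation is stored in $\beta\ge1$ bits per channel, and the encoder and decoder share randomness.

For min–max quantization, the best worst-case squared step size, normalized and averaged over the block, is $2\ln d_{\rm eff}$ up to an additive $O(\ln\ln(d_{\rm eff}+2))$, where $d_{\rm eff}=\min\{d,\max(\sqrt n,n/\beta)\}$. A random rotation gives about $2\ln d$. For a symmetric uniform grid with the Gaussian-optimal step, scaled by each row's norm, and for sufficiently large $d$, the best worst-case error lies below the Gaussian distortion by $\Theta(1/d+\min\{\sqrt{\beta/n},n^{-1/3}\})$.

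Both lower bounds cover every family of rotations. The results are information-theoretic: the encoder searches a codebook.

## 1. Introduction

A video diffusion transformer that generates long sequences must keep the keys and values of earlier frames, and storing them at low precision saves much of its memory. A standard preparation for low-bit quantization is to rotate the channels, using one rotation chosen before generation [1–3].

Lucas, Prastakos and Mazumder [4] proposed to fit and store a new rotation for each block of $n$ adjacent frames. Their method, TRQ, spends about two bits per channel on a tree of planar rotations that flattens the block's mean. They prove that greedy fitting is optimal for this objective on a fixed tree. Their error bound gives the fit no benefit when the mean is zero, and they leave open how to handle fast motion and scene cuts.

We ask what the best online rotation can guarantee with no assumption on the content. There are three parameters: the block length $n$, the head dimension $d$, and the number $\beta$ of rotation bits per channel. We answer the question for two standard quantizers.

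**(i) A square-root law for min–max quantization.** After a random rotation, the step size is set by the extremes of $d$ nearly Gaussian channels. With optimal online rotations, the worst block behaves as if it had only

$$d_{\rm eff}=\min\{d,\ \max(\sqrt n,\ n/\beta)\}$$

channels, up to polylogarithmic factors in $d_{\rm eff}$ (Theorem 1). For short blocks, one bit per channel removes the dependence on $d$ entirely. Further bits help until $\beta$ reaches about $\sqrt n$.

**(ii) A cube-root law for a norm-scaled grid.** When the grid is fixed in advance, a fitted rotation can move entries toward grid points. For large $d$, the gain that can be guaranteed has order $\min\{\sqrt{\beta/n},n^{-1/3}\}$, plus a term $1/d$ that a random rotation already provides (Theorem 2).

Both constructions build the rotation one channel at a time, from distributions that are isotropic but not Gaussian.

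## 2. Related Work

**Rotations for quantization.** QuaRot [1] and TurboQuant [2] use random rotations. SpinQuant [3] and iterative quantization [5] fit rotations to calibration data. Sao et al. [6] note that a random rotation flattens a finite set of vectors up to a logarithmic factor. FlagRot [7] stores flags that select among a few transforms. Our model, in which a block shares one rotation and pays for its description, is taken from TRQ [4].

**Discrepancy and bounded systems.** Spencer [8] and Gluskin [9] find a single vector having small inner products with many given vectors. Kashin and Szarek [10] show that realizing the Gram matrix of $n$ unit vectors by bounded functions can require a bound of order $\sqrt{\ln n}$. Theorem 1 concerns a whole orthonormal basis and the average row. It identifies the leading constant and the effect of a bit budget. Its lower bound uses the greedy selection of Dvoretzky and Rogers [11].

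**The positive semidefinite Grothendieck problem.** The one-bit case of Theorem 2, with unlimited dimension and budget, is closely related to finite-size improvements of the ratio $2/\pi$. The published improvements we know have orders $1/n$ [12] and $n^{-1/2}$ [13]. Our hard block is a sampled version of Grothendieck's spherical example. The quantization problem additionally requires an orthonormal basis in the given dimension, a multilevel grid and a short description.

## 3. Preliminaries

### 3.1 Blocks and rotation budgets

Let $X\in\mathbb R^{n\times d}$ be nonzero, with rows $X_i=|X_i|x_i^\top$, where the $x_i$ are unit vectors. Put $w_i=|X_i|^2/\|X\|_F^2$. A rotation is a matrix $R\in O(d)$, with columns $u_1,\dots,u_d$.

A scheme with budget $\beta$ is a possibly random codebook of at most $2^{\beta d}$ rotations. It is independent of $X$ and known to the decoder. For a loss $\mathcal L$, define

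$$\mathcal L^*(n,d,\beta)=\inf_{\text{schemes}}\ \sup_X\ \mathbb E\min_{R\in\text{codebook}}\mathcal L(X,R).$$

The value $\beta=\infty$ allows all of $O(d)$. TRQ with a fixed layout is a scheme with $\beta=2$. Per-row offsets and scales are assumed to be stored exactly.

### 3.2 Uniform quantization

**Min–max scaling.** The asymmetric $b$-bit quantizer places $2^b$ equally spaced levels between a row's minimum and maximum. We measure its steps $\Delta_i$ by

$$\mathcal S(X,R)=\frac d4\sum_i w_i\Big(\max_j\langle x_i,u_j\rangle-\min_j\langle x_i,u_j\rangle\Big)^2=\frac{d(2^b-1)^2\sum_i\Delta_i^2}{4\|X\|_F^2}.\tag{1}$$

**Norm scaling.** Let $\mathcal C=\Delta\{\pm\frac12,\dots,\pm\frac{2^b-1}2\}$ and $\varphi(t)=\operatorname{dist}(t,\mathcal C)^2$. Choose $\Delta$ to minimize $D_b=\mathbb E\varphi(\gamma)$, where $\gamma\sim\mathcal N(0,1)$. Rounding row $i$ of $XR$ to $|X_i|\mathcal C/\sqrt d$ has relative squared error

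$$\mathcal E(X,R)=\sum_iw_i\,\frac1d\sum_j\varphi\big(\sqrt d\langle x_i,u_j\rangle\big).$$

## 4. Method

### 4.1 Building a rotation one channel at a time

Suppose some columns have been chosen. Let $W$ be their orthogonal complement, $k=\dim W$, and $\pi=\sqrt{d/k}\,P_W$, where $P_W$ is the orthogonal projection.

Choose a law $\mathsf P$ for a vector $Z\in W$ that is isotropic, meaning $\mathbb EZZ^\top=I_W$. Sample $Z$ from the reweighted law $(|Z|^2/k)\,\mathsf P$ and set

$$\zeta=\sqrt k\,Z/|Z|,\qquad u=\zeta/\sqrt k.$$

The next column is $u$, and $\sqrt d\langle x,u\rangle=\langle\pi x,\zeta\rangle$. The reweighting makes $\zeta$ exactly isotropic. Hence $H=\pi^\top\pi$ is a martingale starting at $I$, with increments

$$H'-H=\frac{H-\pi^\top\zeta\zeta^\top\pi}{k-1}.\tag{2}$$

After a prescribed number of steps, we finish with a Haar-random basis of $W$.

The law $\mathsf P$ may include an auxiliary variable $\omega$. Call a step *cheap* if there are a law $\mathsf Q$ of $(\omega,Z)$, under which $Z$ is standard Gaussian, and a function $\kappa\ge\ln(d\mathsf P/d\mathsf Q)$ with

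$$\mathbb E_{\mathsf P}\big[\kappa^2|Z|^2/k\big]\le\beta^2/64.$$

**Lemma 1 (Metadata cost).** *Let $1\le\beta<\infty$. If every step is cheap and the resulting rotation lies in a set $\mathcal G$ with probability at least $2/d$, then $\mathcal G$ has Haar measure at least $e^{-\beta d/4}/d$. For large $d$, a codebook of $\lfloor2^{\beta d}\rfloor$ independent Haar rotations misses any given set of at least that measure with probability at most $e^{-d}$.*

### 4.2 Controlling the range

We treat two parts of the block differently. In its leading principal subspace, the channels reuse a short list of template vectors, so each row meets only a few distinct values. In the remaining directions the rows are spread out. There, a convex penalty suppresses large entries while barely changing the covariance.

A principal subspace of dimension $r$ needs about $r$ templates and about $r$ bits per channel. It leaves about $n/r$ rows per direction. Balancing these quantities gives the following law.

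**Theorem 1 (Square-root law).** *There is an absolute constant $C$ such that, for all $n,d\ge1$ and $\beta\in[1,\infty]$,*

$$\big|\mathcal S^*(n,d,\beta)-2\ln d_{\rm eff}\big|\le C\ln\ln(d_{\rm eff}+2).$$

At TRQ's budget and for $n\le d$, the optimum is $(2+o(1))\ln n$ as $n$ grows. For comparison, the range estimate behind [4, Corollary 1] gives $\mathcal S\le d/2$ on a block with zero mean. Once $n\ge\min(\beta d,d^2)$, a single random rotation is optimal to leading order in the worst case.

**Corollary 1 (Quantization error).** *For every $\beta\ge1$, there is a scheme whose min–max round-to-nearest reconstruction satisfies, for every block,*

$$\frac{\mathbb E\|\widehat X-X\|_F^2}{\|X\|_F^2}\le\frac{2\ln d_{\rm eff}+C\ln\ln(d_{\rm eff}+2)}{(2^b-1)^2}.$$

*With subtractive dither drawn after the rotation is selected, the optimal worst-case relative error is exactly $\mathcal S^*/(3(2^b-1)^2)$.*

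This follows from (1), since an entry's squared error is at most $\Delta_i^2/4$ without dither and has mean $\Delta_i^2/12$ with it.

### 4.3 Improving on a fixed grid

For norm scaling, we draw part of $Z$ first and let it perturb the covariance of the rest. The perturbation has mean zero, so $Z$ remains isotropic. Its effect on the loss is governed by higher moment tensors of the block. We show that one of four such tensors always provides a gain of order $n^{-1/3}$.

**Theorem 2 (Cube-root law).** *Fix $b\ge1$. For all $d\ge d_0(b)$, $n\ge1$ and $\beta\in[1,\infty]$,*

$$D_b-\mathcal E^*(n,d,\beta)\ \asymp\ \frac1d+\min\Big\{\sqrt{\frac\beta n},\ n^{-1/3}\Big\},$$

*with positive constants depending only on $b$.*

The proofs are in Section 6.

## 5. Conclusion and Limitations

Online rotations can improve on random rotations without any temporal redundancy. Their worst-case value is determined by the block length, dimension and budget. It saturates at about $\sqrt n$ bits per channel for the min–max step and at order $n^{1/3}$ for a norm-scaled grid.

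Our encoder takes exponential time and our constants are large, so we make no empirical claim at $d=128$. The lower bound in Theorem 1 concerns step size and dithered error, and does not bound undithered error from below. Theorem 2 does not allow fitted offsets or scales. Whether planar rotations with a fast fit can attain these laws remains open.

## References

[1] S. Ashkboos et al. QuaRot: Outlier-free 4-bit inference in rotated LLMs. NeurIPS, 2024.

[2] A. Zandieh et al. TurboQuant: Online vector quantization with near-optimal distortion rate. arXiv:2504.19874.

[3] Z. Liu et al. SpinQuant: LLM quantization with learned rotations. ICLR, 2025.

[4] R. Lucas, P. Prastakos, R. Mazumder. Online temporal rotations for 2 bit KV-cache quantization in video diffusion transformers. arXiv:2611.26334.

[5] Y. Gong, S. Lazebnik. Iterative quantization. CVPR, 2011.

[6] P. Sao et al. A nuclear-norm lower bound for dithered scalar quantization of matrix products. arXiv:2609.05641.

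[7] K. Shao et al. FlagRot: Selective rotation for low-bit KV caches. arXiv:2611.03992.

[8] J. Spencer. Six standard deviations suffice. Trans. AMS, 1985.

[9] E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. Math. USSR Sbornik, 1989.

[10] B. Kashin, S. Szarek. On the Gram matrices of systems of uniformly bounded functions. Proc. Steklov Inst. Math., 2003.

[11] A. Dvoretzky, C. Rogers. Absolute and unconditional convergence in normed linear spaces. PNAS, 1950.

[12] J. Briët, F. de Oliveira Filho, F. Vallentin. The positive semidefinite Grothendieck problem with rank constraint. arXiv:0910.5765.

[13] R. Frostig, S. Wang. A sub-constant improvement in approximating the positive semidefinite Grothendieck problem. arXiv:1408.2270.

[14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

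[15] J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[17] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

## 6. Appendix

Constants $c,C>0$, and those implicit in $\lesssim$, may change from line to line. In the constructions we may replace $\beta$ by $\min(\beta,n)$, so $\beta$ is finite.

### 6.1 Proof of Lemma 1

Running the procedure with $\mathsf Q$ in place of $\mathsf P$ produces a Haar rotation, because the reweighted Gaussian is rotation invariant. The log-likelihood ratio of the two procedures is at most $\sum_j\kappa_j$.

Under the actual procedure, each $\kappa_j$ has conditional mean at most $\beta/8$ and conditional variance at most $\beta^2/64$. Chebyshev's inequality gives $\Pr(\sum_j\kappa_j>\beta d/4)\le1/d$. Changing measure on the rest of the event $\{R\in\mathcal G\}$ proves the first claim. The second follows from $\lfloor2^{\beta d}\rfloor e^{-\beta d/4}/d\ge d$. ∎

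### 6.2 Proof of Theorem 1: upper bound

We use three standard facts.

* If $\theta$ is uniform on the sphere of radius $\sqrt k$ in $\mathbb R^k$, then $\mathbb Ee^{\langle y,\theta\rangle}\le e^{|y|^2/2}$. Thus a Haar basis of $\mathbb R^k$ satisfies
$$\Pr\big(k\max_j\langle y,u_j\rangle^2>a\big)\le2k\,e^{-a/(2|y|^2)}.\tag{3}$$
* Let $Y$ have density proportional to $e^{-\Psi(y)-|y|^2/2}$, with $\Psi$ smooth, even and convex. Then centered 1-Lipschitz functions of $Y$ are subgaussian with variance proxy 1 [14]. Also,
$$I-\mathbb E\nabla^2\Psi(Y)\preceq\operatorname{Cov}Y\preceq I.\tag{4}$$
The left inequality holds because integration by parts gives $\mathbb E\nabla\Psi\nabla\Psi^\top=\operatorname{Cov}Y-I+\mathbb E\nabla^2\Psi$.
* A martingale of symmetric $m\times m$ matrices, with increments of norm at most $a$ and predictable variation of norm at most $v$, ever moves by $u$ with probability at most $2m\exp(-u^2/(2v+2au/3))$. This is the matrix Freedman inequality [15].

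By adding zero rows, we may assume that $n$ exceeds an absolute constant. Set

$$L=\ln n,\quad \nu=\max(\sqrt n,n/\beta),\quad \Lambda=\nu L^2,\quad k_*=\lceil\nu L^{20}\rceil,\quad\varepsilon=L^{-4},$$

and define $t>0$ by $p=e^{-t^2/2}=1/(\nu L^{30})$. Then $L\le t^2\le3L$ and $n/\nu\le\min(\beta,\nu)$.

We bound $\mathcal S$ by $\sum_iw_i\,d\max_j\langle x_i,u_j\rangle^2$. By (3), a Haar rotation gives at most $2\ln(2d)+2$ in expectation, which suffices if $d\le k_*$. Assume $d>k_*$.

**Step 1: templates and thresholds.** Let $r=\min(\dim\operatorname{span}\{x_i\},\lfloor n/\Lambda\rfloor)$. Let the columns of $U$ be $r$ leading orthonormal eigenvectors of $\sum_ix_ix_i^\top$. Put $v_i=x_i-UU^\top x_i$ and $V=[v_1\cdots v_n]$. Then $\|V\|^2\le\Lambda$ and $r\le\min(\beta,\nu)/L^2$.

Let $z$ be uniform on the sphere of radius $\sqrt r$ in the range of $U$, with $z=0$ if $r=0$. Each function

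$$h_i(z)=\cosh(t\langle x_i,z\rangle)\,e^{t^2(|v_i|^2-1)/2}$$

has mean at most 1. Condition on $\sum_ih_i(z)\le nL^{10}$. This removes probability at most $L^{-10}$, so by Cauchy–Schwarz it changes $\mathbb Ezz^\top$ by $O(L^{-5})$ in operator norm.

Draw $k_*$ independent templates $z_l$ from the conditioned law, and put $m_i=\operatorname{avg}_lh_i(z_l)$. By the Freedman and Markov inequalities, we can fix a draw with

$$\big\|\operatorname{avg}_lz_lz_l^\top-UU^\top\big\|\le\varepsilon/2,\qquad\sum_iw_im_i\le8.$$

Define

$$t_i=t+\frac{\ln\max(1,m_i)}t,\qquad p_{il}=\cosh(t\langle x_i,z_l\rangle)\,e^{t^2|v_i|^2/2-tt_i}.$$

Since $m_i\le nL^{10}$, we have $t_i\le3t$ and $t_i^2\le t^2+4m_i$. Also $p_{il}=p\,h_i(z_l)/\max(1,m_i)$. Consequently,

$$\sum_iw_it_i^2\le t^2+32,\quad\operatorname{avg}_lp_{il}\le p,\quad\sum_ip_{il}\le npL^{10},\quad p_{il}\le k_*p=o(1).\tag{5}$$

Call a state of the procedure *regular* if $\|A^\top(H-I)B\|\le\varepsilon$ for every pair $(A,B)$ among

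$$(U,U),\quad(V/\sqrt\Lambda,V/\sqrt\Lambda),\quad(x_i,x_i),\quad(v_i,v_i),\quad(x_i,z_l).\tag{6}$$

The initial state is regular.

**Step 2: one channel.** Fix a regular state with $k>k_*$. Let $W_S=\operatorname{span}\{\pi x_i\}$, of dimension $s\le\min(n,k)$. Decompose it orthogonally as $W_0\oplus W_1$, where $W_0$ is the range of $\pi U$.

Let $y_i$ be the projection of $\pi x_i$ onto $W_1$. It is also the projection of $\pi v_i$. Regularity therefore gives $|y_i|^2\le|v_i|^2+\varepsilon$ and $\sum_iy_iy_i^\top\preceq2\Lambda I$.

Choose a uniform template index $l$ and an independent uniform sign $\sigma$. Given $l$, draw $Y\in W_1$ from the law in (4), with

$$\Psi_l=\sum_i\psi_{il},\qquad\psi_{il}(y)=e^{-tt_i}\cosh(t\langle x_i,z_l\rangle)\cosh(t\langle y_i,y\rangle).$$

By subgaussianity, $\mathbb E\psi_{il}\le2p_{il}$. The same bound holds if any terms are deleted from $\Psi_l$. Equations (4) and (5) give

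$$0\preceq I-\operatorname{Cov}Y\preceq4t^2p\Lambda I\preceq\varepsilon I,\qquad\operatorname{tr}\big(I-\operatorname{Cov}(Y\mid l)\big)\le4t^2npL^{10}\le\frac{\min(\beta,\nu)}{L^2}.\tag{7}$$

Relative to the law with $\psi_{il}$ deleted, $Y$ has density at most $2e^{-\psi_{il}}$, by Jensen's inequality. Thus $\psi_{il}(Y)\le L^2$ except with probability $2e^{-L^2}$. When this holds,

$$|\langle x_i,z_l\rangle|+|\langle y_i,Y\rangle|\le t_i+\ln(4L^2)/t.\tag{8}$$

Now set

$$Z_S=Z_0+Z_1,\qquad Z_0=\sqrt{1-3\varepsilon}\,\sigma\pi z_l+\xi_0,\qquad Z_1=Y+\xi_1,$$

where $\xi_0\in W_0$ and $\xi_1\in W_1$ are independent centered Gaussians chosen to make $Z_S$ isotropic. This is possible by (7) and because the covariance of $\sigma\pi z_l$ on $W_0$ has eigenvalues in $[1-2\varepsilon,1+2\varepsilon]$. The sign $\sigma$ removes cross-covariances. The covariance of $\xi_0$ has eigenvalues in $[\varepsilon,5\varepsilon]$.

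Except with probability $e^{-cL^2}$, all of the following hold:

* (a) $|\langle\pi x_i,Z_S\rangle|\le t_i+C(\ln L)/t$ for every $i$.
* (b) $|A^\top\pi^\top Z_S|^2\le C\nu L^2$ for every pair $(A,A)$ in (6), and $|\langle\pi z_{l'},Z_S\rangle|\le C\nu L$ for every $l'$.
* (c) $s-\varepsilon k/2\le|Z_S|^2\le n^2$.

For (a), use (8), regularity for $(x_i,z_l)$, and the bound $CL\sqrt\varepsilon$ on the Gaussian terms. For (b), condition on $(l,\sigma)$. The mean of $Z_S$ has squared norm at most $2r$, and its centered marginals are $O(1)$-subgaussian. Apply this to each column of $\pi A$, using $\|\pi A\|^2\le2$ and $\|\pi A\|_F^2\le2\nu$, and to each $\pi z_{l'}$. For (c), (7) gives $\mathbb E[|Z_1|^2\mid l]\ge s-2\nu$, and the norms concentrate within $O(L)$.

Condition on (a)–(c), and restore isotropy by multiplying by the inverse square root of the new second-moment matrix. That multiplier is $I+O(n^{-10})$. So (a)–(c) now hold surely, with larger constants and with $\varepsilon k$ in (c).

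Finally, obtain $Z$ by adding an independent standard Gaussian on $W\ominus W_S$. Then $|Z|^2\ge(1-2\varepsilon)k$ except with probability $e^{-c\varepsilon^2k}$, and reweighting only decreases this probability. Outside this exceptional event,

$$\langle\pi x_i,\zeta\rangle^2\le t_i^2+C\ln L\quad\text{for all }i.\tag{9}$$

**Step 3: the step is cheap.** Take $\omega=(l,\sigma,\xi_1)$, and let $\mathsf Q$ be the product of its unconditioned law and the standard Gaussian. By Jensen's inequality and (5), the density of $Y$ given $l$, relative to the Gaussian, is at most $\exp(2npL^{10})$. Conditioning and restoring isotropy change log-densities by $o(1)$, because $s\le n$ and $|Z_S|\le n$. We may therefore take

$$\kappa=\tfrac r2\ln\tfrac1\varepsilon+\tfrac12|Z_0|^2+2npL^{10}+\langle Y,\xi_1\rangle+\tfrac12|\xi_1|^2+o(1).$$

Both $r$ and $\mathbb E|\xi_1|^2$ are at most $\beta/L^2$, so $\|\kappa\|_4=o(\beta)$. Since $\mathbb E|Z|^4\lesssim k^2$, the step is cheap.

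**Step 4: regularity persists.** Run the procedure until $k=k_*$, using Gaussian steps if regularity ever fails. Stop each martingale $A^\top HB$ from (6) at the first failure.

Write $F=A^\top\pi^\top\zeta\zeta^\top\pi B$, and replace $F$ by zero on the exceptional event of Step 2. The total probability of these events, and the total change in the means of the increments (2), are at most $Cn\sum_{k>k_*}e^{-c\varepsilon^2k}=o(\varepsilon)$.

By (a) and (b), $\|F\|\lesssim\nu L^2$. We also have $\|\mathbb EF^2\|\lesssim\nu L^2$. For $A=B$, this follows from $F^2\preceq C\nu L^2F$. For $(x_i,z_l)$, it follows from (9) and $\mathbb E\langle\pi z_l,\zeta\rangle^2\le2r$.

The recentered increments and their predictable variation are thus $O(\nu L^2/k_*)=O(L^{-18})$. Freedman's inequality bounds the probability of a deviation $\varepsilon/2$ by $2ne^{-cL^{10}}$. There are polynomially many pairs in $n$, so regularity and (9) hold throughout with probability $1-o(1)$.

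For the last $k_*$ columns, (3) and $|\pi x_i|^2\le1+\varepsilon$ show that the expected excess of $d\max_j\langle x_i,u_j\rangle^2$ over $t^2$ is $O(k_*p)=o(1)$. By (5) and (9), with probability at least $1/2$,

$$\mathcal S(X,R)\le t^2+C\ln L=2\ln\nu+O(\ln\ln\nu).$$

Since $\mathcal S\le d$ always, Lemma 1 completes the proof. ∎

### 6.3 Proof of Theorem 1: lower bound

The number $d_{\rm eff}$ is the larger of $\min(d,n/\beta)$ and $\min(d,\sqrt n)$. We prove $\mathcal S^*\ge2\ln m-O(\ln\ln m)$ for each of these values $m$, and may assume $m$ is large. Put $\ell=\ln m$ and define $t$ by $e^{-t^2/2}=\ell^{10}/m$.

Call a vector *short* for $z_1,\dots,z_k$ if its inner products with them have range at most $2t$. Suppose $k\ge m/\ell^4$ and each $z_j$ has squared distance at least $1-1/\ell$ from the span of its predecessors. Then a standard Gaussian vector $G$ satisfies

$$\Pr(G\text{ is short})\le\exp(-k\ell^9/m).\tag{10}$$

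Indeed, given $\langle G,z_1\rangle$, all inner products of a short vector lie in one of $O(t^2)$ intervals of length $2t+2/t$. Given the earlier inner products, the next is Gaussian with variance at least $1-1/\ell$. It misses any fixed such interval with probability at least $ce^{-t^2/2}/t\ge3\ell^9/m$. A union bound gives (10).

Let the rows of $X$ be independent standard Gaussians in a fixed $r$-dimensional subspace. Let $z_j$ be $\sqrt{d/r}$ times the projection of $u_j$ onto it. Let $\alpha$ be the largest fraction of rows that are short for $z_1,\dots,z_d$, over the available rotations. Then

$$\min_R\mathcal S(X,R)\ge t^2(1-\alpha)\,nr/\|X\|_F^2.$$

By concentration of $\|X\|_F^2$, it suffices to show $\mathbb E\alpha=O(1/\ell)$ for every fixed codebook.

**The budget.** Take $m=\min(d,n/\beta)$ and $r=k=d$. By (10),

$$\Pr(\alpha\ge1/\ell)\le2^{\beta d+n}\exp(-nd\ell^8/m)=O(1/\ell),$$

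because $nd/m\ge\max(n,\beta d)$.

**All rotations.** Take $m=r=\min(d,\lfloor\sqrt n\rfloor)$ and $k=\lceil r/\ell^4\rceil$. Since $\operatorname{avg}_jz_jz_j^\top=I/r$, the average squared distance of the $z_j$ from any $h$-dimensional subspace is $1-h/r$. We can therefore greedily select $k$ of them that satisfy the hypothesis of (10).

The sets of short vectors for arbitrary $k$-tuples have VC dimension $O(kr\ell)$. Indeed, membership of $N$ points is determined by the signs of $Nk^2$ affine functions of $kr$ variables, which have at most $(CNk^2)^{kr}$ sign patterns. The VC inequality [16] now gives

$$\mathbb E\alpha\le e^{-\ell^5}+C\sqrt{kr\ell/n}=O(\ell^{-3/2}).\qquad∎$$

### 6.4 Proof of Theorem 2: attaining the gain

Constants now depend on $b$, and we reset $\varepsilon=n^{-1/3}$.

**The loss.** Put $f(t)=\varphi(t)-D_bt^2$, with Hermite coefficients $f_m=\mathbb Ef(\gamma)\mathrm{He}_m(\gamma)$. Optimality of $\Delta$ gives $\mathbb Ef(s\gamma)\ge0$ for all $s$, with equality at $s=1$. Hence $\mathbb Ef(\gamma)=\mathbb E\gamma f'(\gamma)=0$.

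Let $\phi$ be the Gaussian density. Integrating by parts twice gives

$$f_4=2\Delta\sum_{|j|<2^{b-1}}(1-j^2\Delta^2)\phi(j\Delta)>0.$$

For positivity, note that the symmetric partial sums start positive, rise, and then decrease to the full sum. The full sum is positive by Poisson summation, since $(1-t^2)\phi(t)$ has Fourier transform $\xi^2e^{-\xi^2/2}$.

As $f$ is even and not a polynomial, we can fix even numbers $m_0=4,m_1,m_2,m_3=M$ with $m_{j+1}\ge2m_j+2$ and all $f_{m_j}\ne0$.

**Tensors.** For a nonempty proper set $J$ of indices of a tensor $B$, let $\|B\|_J$ be the operator norm of its flattening into a matrix along $J\mid J^c$. Let $\mathcal K$ consist of the tensors with all $\|B\|_J\le1$ and $\|B\|_F^2\le1/\varepsilon$.

*Contracting two members of $\mathcal K$ along at least one index, with each keeping a free index, gives a member of $\mathcal K$.* To see this, consider a flattening of the result. Some input index and some output index belong to different factors. Apply the factor with that input first and the other factor second. Each acts as a flattening tensored with an identity, so it has norm at most 1. The Frobenius bound follows from $\|BB'\|_F\le\|B\|_F\|B'\|$.

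For unit vectors $x_i$ with weights $w_i$, define

$$T_m=\sum_iw_ix_i^{\otimes m},\qquad\Theta=\max_{m\in\{m_0,\dots,m_3\}}\ \max_{B\in\mathcal K}\langle B,T_m\rangle.$$

Testing with $B=T_2\otimes T_2/\|T_2\|_F^2$ and using Jensen's inequality gives

$$\Theta\ge\|T_2\|_F^2\ge\|T_l\|_F^2\ge1/n\qquad(l\ge2\text{ even}).\tag{11}$$

**Lemma 2.** *Every weighted family of $n$ unit vectors has $\Theta\ge c\varepsilon$.*

*Proof.* By (11), we may assume $n$ is large. We may also assume $\Theta\le c_0\varepsilon$ for a small constant $c_0$.

*Removing leading directions.* By duality, $T_M=E+\sum_JE_J$ with

$$\varepsilon^{-1/2}\|E\|_F+\sum_J\|E_J\|_{J,*}\le\Theta,$$

where $*$ denotes the nuclear norm and $J$ is identified with $J^c$. Let $r=\lceil1/\varepsilon\rceil$. Project off the leading $r$ eigenvectors of $T_2$ and, for each singleton $J$, the leading $r$ singular vectors of $E_J$ on the side $J$.

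Call the projected vectors $y_i$ and their moment tensors $U_m$. The lost mass $1-\sum_iw_i|y_i|^2$ is at most $\sqrt{(M+1)r}\,\|T_2\|_F\le1/2$. Also $\|U_2\|\le\varepsilon$, and each projected singleton term has Frobenius norm at most $\|E_J\|_{J,*}/\sqrt r$. Thus, for every $B$,

$$\langle B,U_{m_j}\rangle\le\Theta\max\Big(\sqrt\varepsilon\|B\|_F,\ \max_J\|B\|_J\Big),\tag{12}$$

and for $m_j=M$ the maximum may be restricted to $2\le|J|\le M-2$.

*Removing heavy rows.* Put $\delta_m(i)=\sum_jw_j|\langle y_i,y_j\rangle|^m$. For a set $A$ of rows, let $U_m^A=\sum_{i\in A}w_iy_i^{\otimes m}$, and let $\lambda_m$ be the operator norm of $\sum_{i\in A}w_iy_i^{\otimes m}(y_i^{\otimes m})^\top$.

By the Schur product theorem and the Schur test, $\lambda_m$ is nonincreasing and $\lambda_m\le\max_A\delta_m$. Moreover, $\lambda_1\le\varepsilon$ and $\|U_m^A\|_J\le(\lambda_{|J|}\lambda_{m-|J|})^{1/2}$. For even $m$,

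$$\|U_m^A\|_F^2\le\langle U_m^A,U_m\rangle=\sum_{i\in A}w_i\delta_m(i).$$

We shrink $A$ four times by Markov's inequality, losing weight at most $1/16$ each time. First, $\|U_2\|_F^2\le\varepsilon$, and (12) gives $\|U_4\|_F\le\varepsilon$. So we can arrange $\delta_2\lesssim\varepsilon$ and $\delta_4\lesssim\varepsilon^2$ on $A$. Cauchy–Schwarz then gives $\delta_3\lesssim\varepsilon^{3/2}$.

Next, if $\delta_{m_j}\lesssim a$ on $A$, then (12) with $B=U^A_{m_{j+1}}$ gives $\sum_Aw_i\delta_{m_{j+1}}(i)\lesssim\varepsilon\sqrt{\varepsilon a}$. Two applications yield

$$\max_A\delta_{m_1}\lesssim\varepsilon^{5/2},\qquad\max_A\delta_{m_2}\lesssim\varepsilon^{11/4},\qquad\sum_Aw_i|y_i|^2\ge1/4.$$

*The test tensor.* Let $\Pi$ be the spectral projection of $\sum_Aw_iy_i^{\otimes2}(y_i^{\otimes2})^\top$ onto eigenvalues above $\varepsilon^{5/4}$. For $i\in A$,

$$\|\Pi y_i^{\otimes2}\|_F^2\le\delta_4(i)/\varepsilon^{5/4}\lesssim\varepsilon^{3/4}.$$

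For each pair $I$ of indices, let $F_I$ be $U_M^A$ with $\Pi$ applied at $I$. Set $B=U_M^A-\sum_IF_I$. Consider a flattening with $2\le|J|\le M/2$.

* If $I\ne J$, the indices outside $I$ occur on both sides. Factoring through the block-diagonal matrix formed by the flattened $\Pi y_i^{\otimes2}$ gives $\|F_I\|_J\lesssim\varepsilon^{3/8}\sqrt{\lambda_1\lambda_{m_2}}\lesssim\varepsilon^{9/4}$.
* If $|J|=2$, then $\|U_M^A-F_J\|_J\le\sqrt{\varepsilon^{5/4}\lambda_{m_2}}\lesssim\varepsilon^2$.
* If $|J|\ge3$, then $\|U_M^A\|_J\le\sqrt{\lambda_3\lambda_{m_2}}\lesssim\varepsilon^{17/8}$.

So $\|B\|_J\lesssim\varepsilon^2$. With $\tau=\|U_M^A\|_F$, we also have $\|B\|_F\lesssim\tau$ and $|\langle F_I,U_M\rangle|\lesssim\varepsilon^{3/8}\max_A\delta_{M-2}\lesssim\varepsilon^{25/8}$. Equation (12) gives

$$\tau^2\le\langle U_M^A,U_M\rangle\lesssim\Theta(\varepsilon^2+\sqrt\varepsilon\,\tau)+\varepsilon^{25/8}.$$

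Keeping only diagonal terms shows that $\tau^2\ge\sum_Aw_i^2|y_i|^{2M}\ge4^{-M}/n=4^{-M}\varepsilon^3$. Hence $\tau^2\lesssim\Theta\sqrt\varepsilon\,\tau$ for large $n$, and $\Theta\gtrsim\varepsilon$. ∎

**Lemma 3.** *Let $x_1,\dots,x_n$ be weighted unit vectors in a space of dimension $k$. Let $q_i\in[0,2]$ and $0\le\eta\le c$. There is an isotropic law for which the vector $\zeta$ of Section 4.1 satisfies*

$$\sum_iw_i\,\mathbb Ef\big(\sqrt{q_i}\langle x_i,\zeta\rangle\big)\le-c\eta\varepsilon+\frac Ck+C\sum_iw_i(q_i-1)^2,$$

*and $\mathbb E\langle x_i,\zeta\rangle^4\le C$. The step is cheap if $\eta^2\le c\beta\varepsilon$. For $\eta=0$, $\zeta$ is uniform on its sphere.*

*Proof.* Choose a symmetric $B\in\mathcal K$, of order $m\in\{m_0,\dots,m_3\}$, with $f_m\langle B,T_m\rangle=-|f_m|\Theta$. Let $g$ be standard Gaussian and let $\mathbf H_l(g)$ be its $l$-th Hermite tensor. Define symmetric matrices

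$$A=B[\mathbf H_{m-2}(g)],\qquad N=2\eta A+\eta^2(A^2-\mathbb EA^2).$$

We have $\|\mathbb EA^2\|\lesssim1$. With independent standard Gaussians $g',g''$, put

$$\sqrt3\,Z=g+(I+\eta A)g'+(I-\eta^2\mathbb EA^2)^{1/2}g''.$$

Given $g$, the vector $\sqrt3Z$ is Gaussian with mean $g$ and covariance $\Sigma=2I+N\succeq I/2$. Since $\mathbb EN=0$, $Z$ is isotropic. Below, expectations involving $Z$ are taken before reweighting.

*Moment bounds.* The product formula for Hermite tensors [17] and the contraction property give $N=\sum_lN_l[\mathbf H_l(g)]$, over even $2\le l\le2m-4$, with $N_l\in C\eta\mathcal K$.

Write $g_i=\langle x_i,g\rangle$, $Z_i=\langle x_i,Z\rangle$ and $a_i=x_i^\top Nx_i$. Hermite orthogonality and the bounds defining $\mathcal K$ give

$$\mathbb E|Nx|^2\lesssim|x|^2,\quad\mathbb E(\operatorname{tr}N)^2\lesssim k,\quad|\mathbb Eg^\top Ng|\lesssim k,\quad\mathbb E\|N\|_F^2\lesssim\eta^2/\varepsilon.$$

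Contracting $N_l$ with itself down to order four, and pairing with $T_4$, also gives

$$\sum_iw_i\,\mathbb Ea_i^2\lesssim\eta^2\Theta.\tag{13}$$

By the conditional variance formula, $\delta=|Z|^2/k-1$ has $\mathbb E\delta^2\lesssim1/k$. These quantities are Gaussian polynomials of bounded degree, so hypercontractivity [17] bounds their $L^p$ norms by their $L^2$ norms for fixed $p$.

*Expansion of the loss.* Let $\mathsf c(t)$ be a grid point nearest to $t$. By the reweighting,

$$\mathbb Ef\big(\sqrt{q_i}\langle x_i,\zeta\rangle\big)=\mathbb E\big[\operatorname{dist}(\sqrt{q_i}Z_i,\sqrt{1+\delta}\,\mathcal C)^2-D_bq_iZ_i^2\big].$$

Using the point $\sqrt{1+\delta}\,\mathsf c(Z_i)$ and expanding the square bounds this by

$$\mathbb Ef(Z_i)+(\sqrt{q_i}-1)\mathbb EZ_if'(Z_i)-\mathbb E\delta h(Z_i)+C\big((q_i-1)^2+1/k\big),\tag{14}$$

where $h(t)=(t-\mathsf c(t))\mathsf c(t)$.

For a function $F$ of at most quadratic growth, put $\tilde F(s,a)=\mathbb EF((s+\sqrt{2+a}\,\gamma)/\sqrt3)$. Then $\mathbb E[F(Z_i)\mid g]=\tilde F(g_i,a_i)$. For $a\ge-3/2$, each fixed derivative of $\tilde F$ is $O(1+s^2+|a|)$.

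*First term.* Taylor expansion in $a$, with $\partial_a\tilde f=\frac12\partial_s^2\tilde f$, gives

$$\mathbb Ef(Z_i)=\tfrac12\sum_l3^{-(l+2)/2}f_{l+2}\langle N_l,x_i^{\otimes(l+2)}\rangle+O(\mathbb Ea_i^2).$$

After averaging over $i$, the part $2\eta A$ contributes $-\eta3^{-m/2}|f_m|\Theta$. Each term from $\eta^2(A^2-\mathbb EA^2)$ is a constant times

$$\eta^2\big\|B[x_i^{\otimes(1+l/2)}]\big\|_F^2\le\eta^2\big\|B[x_i^{\otimes2}]\big\|_F^2.$$

This averages to at most $\eta^2\Theta$, again by the contraction property.

*Second term.* Since $\mathbb E\gamma f'(\gamma)=0$, this term is $O(|q_i-1|\,\|a_i\|_2)=O((q_i-1)^2+\mathbb Ea_i^2)$.

*Third term.* Conditional Gaussian integration by parts gives

$$3k\,\mathbb E[\delta h(Z_i)\mid g]=(|g|^2-k+\operatorname{tr}N)\tilde h+(4g_i+2x_i^\top Ng)\partial_s\tilde h+|\Sigma x_i|^2\partial_s^2\tilde h,$$

evaluated at $(g_i,a_i)$. Replacing $a_i$ by zero costs $O(\sqrt k\|a_i\|_2)$ in expectation. All remaining terms have expectation $O(1)$, except possibly those containing $\operatorname{tr}N$ and $x_i^\top Ng$.

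Integrate the latter by parts in $g$ and average both over $i$. Up to $O(1)$, they become bounded combinations of $\langle N_l,I\otimes T_l\rangle$, with indices permuted. By the flattening bounds and (11), these are $O(\eta\sqrt{k\Theta})$. The third term therefore averages to $O(1/k+\eta^2\Theta)$.

For small $\eta$, the terms $O(\eta^2\Theta)$ are absorbed by the gain. Equation (14) and Lemma 2 prove the stated inequality.

The fourth moment equals $\mathbb E[Z_i^4/(1+\delta)]$. It is bounded because the integrand is at most $kZ_i^2$ and $\Pr(\delta<-1/2)\lesssim k^{-2}$.

*Cost.* Take $\omega=g$, and let $\mathsf Q$ be the law at $\eta=0$. The log-likelihood ratio $\kappa$ is distributed as

$$\tfrac14(g'^\top Ng'-\operatorname{tr}N)+\tfrac12\big(\operatorname{tr}(N/2)-\ln\det(I+N/2)\big).$$

Since $I+N/2\succeq I/4$, the second term is $O(\|N\|_F^2)$. Thus $\|\kappa\|_4\lesssim\eta/\sqrt\varepsilon+\eta^2/\varepsilon$, which proves cheapness. ∎

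**Assembling the rotation.** Take $\eta=c\min(1,\sqrt{\beta\varepsilon})$. For the first $\lfloor d/2\rfloor$ columns, apply Lemma 3 to the directions of the $\pi x_i$, with $q_i=|\pi x_i|^2\le2$. By (2) and the fourth-moment bound, $\mathbb E(q_i-1)^2\lesssim1/d$ throughout.

Each remaining Haar column is uniform on the sphere of the final $W$, so Lemma 3 applies to it with $\eta=0$. Since $\sum_j\langle x_i,u_j\rangle^2=1$, summing over columns gives

$$\mathbb E\mathcal E(X,R)\le D_b-c\min\{\sqrt{\beta/n},n^{-1/3}\}+C/d.$$

If the minimum exceeds a large constant times $1/d$, the mean gain $\Gamma=D_b-\mathbb E\mathcal E$ is at least of the required order and at least $4/d$. Since $\mathcal E\ge0$ and $D_b\le1$, we have $\Pr(\mathcal E\le D_b-\Gamma/2)\ge\Gamma/2$. Lemma 1 applies, and $\mathcal E$ is bounded on its failure event.

Otherwise a gain of order $1/d$ suffices. A scaled Haar coordinate has density proportional to $(1-t^2/d)_+^{(d-3)/2}$. Expanding it as $\phi(t)(1-\mathrm{He}_4(t)/(4d))$ gives

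$$\mathbb E\mathcal E=D_b-f_4/(4d)+O(d^{-2}).$$

So rotations with gain $c/d$ have Haar measure at least $c/d$, and the second part of Lemma 1 applies. ∎

### 6.5 Proof of Theorem 2: no larger gain is possible

Let the rows be independent and uniform on the unit sphere of an $r$-dimensional subspace. Let $z_j$ be $\sqrt d$ times the projection of $u_j$ onto it, so that $\operatorname{avg}_j|z_j|^2=r$.

Let $\rho=|G|/\sqrt r$ for an independent standard Gaussian $G\in\mathbb R^r$. Then $|\mathbb E\rho-1|+\mathbb E(\rho-1)^2\lesssim1/r$. Concavity of $f(t)-t^2$ gives

$$f(\rho t)\le f(t)+(\rho-1)tf'(t)+(\rho-1)^2t^2.$$

At $t=\langle x_i,z\rangle$, the variable $\rho t$ is centered Gaussian, so the left side has nonnegative mean. Hence $\mathbb Ef(\langle x_i,z\rangle)\ge-C(1+|z|^2/r)/r$. Every fixed rotation therefore satisfies

$$\mathbb E\mathcal E(X,R)\ge D_b-C/r.\tag{15}$$

**The budget.** Take $r=d$. Each row's loss is $O(1)$-Lipschitz on the sphere, so $\mathcal E(X,R)$ is subgaussian with variance proxy $C/(nd)$ [16]. For any codebook of at most $2^{\beta d}$ rotations,

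$$\mathbb E\min_R\mathcal E(X,R)\ge D_b-C/d-C\sqrt{\beta/n}.$$

**All rotations.** The function $\chi(t)=\varphi(t)-t^2-\varphi(0)$ is Lipschitz and vanishes at zero. The part $t^2+\varphi(0)$ contributes a constant to $\mathcal E$. Put

$$\Omega(a)=\sup_{|z|\le a}\Big|\frac1n\sum_i\chi(\langle x_i,z\rangle)-\mathbb E\chi(\langle x_1,z\rangle)\Big|.$$

Symmetrization and contraction [16] give $\mathbb E\Omega(a)\lesssim a/\sqrt n$. The deviation at any $z$ is at most

$$4(1+|z|^2/r)\sum_{l\ge0}4^{-l}\,\Omega(2^l\sqrt r).$$

Averaging over the $z_j$ and using (15), we obtain

$$\mathbb E\min_{R\in O(d)}\mathcal E(X,R)\ge D_b-C/r-C\sqrt{r/n}.$$

Taking $r=\min(d,\lceil n^{1/3}\rceil)$ bounds the gain by $C(1/d+n^{-1/3})$. Together with the budget bound, this completes the proof. ∎
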